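# Reverse Engineering of Temporal Queries beyond Horn Ontologies

Claude

*Autonomous unpublished manuscript*

## Abstract

The query-by-example problem asks for a query that is entailed by all positive data examples and by no negative one. Fortin et al. studied it for positive, disjunction-free LTL-queries under the strict semantics. They showed that a fixed Horn ontology leaves their complexity bounds unchanged, as does a fixed $\Box\Diamond$-ontology in the case of $\Diamond$-queries. We prove that neither result extends to until-queries under disjunctive ontologies.

First, we consider queries with no until nested on the left, and fixed ontologies that have no temporal operators and are consistent with all data. For the Horn ones, the problem is known to be in P with boundedly many positive examples. For every one that is not equivalent to a Horn ontology, such as the single axiom $A\lor B$, it is NExpTime-complete with three positive examples and one negative example. Second, for unrestricted until-queries, we construct a $\Box\Diamond$-ontology and two positive examples for which separability from a given negative example is undecidable. Finally, for $\Diamond$-queries and arbitrary LTL-ontologies, the problem is NExpTime-complete in combined complexity.

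## 1 Introduction

A user who cannot write a temporal query can often say on which recorded runs it should hold. Fortin et al. [2023] formalised the resulting *query-by-example* problem (QBE) for a class $\mathcal Q$ of queries in linear temporal logic LTL:

**Given:** an ontology $\mathcal O$ and finite sets $E^+$, $E^-$ of timestamped data instances.

**Problem:** decide whether some query in $\mathcal Q$ follows, under $\mathcal O$, from every instance in $E^+$ and from no instance in $E^-$.

Their queries are built from atoms using conjunction and temporal operators. The class $\mathcal Q[\Diamond]$ only has $\Diamond$ (eventually), while $\mathcal Q[\mathsf U]$ has $\mathsf U$ (until). Between them lies the class $\mathcal Q[\mathsf U_s]$ of *simple* queries, in which the left argument of $\mathsf U$ has no temporal operators.

Two of their main results say that a fixed ontology need not add to the complexity. A Horn ontology preserves the ontology-free bounds for all of their classes [Fortin et al., 2023, Theorem 12]. In particular, QBE is then in PSpace for $\mathcal Q[\mathsf U]$, and in P for $\mathcal Q[\mathsf U_s]$ with boundedly many positive examples. A *Prior* ontology, which may use $\Box$, $\Diamond$ and all Booleans, preserves the bounds for $\Diamond$-queries [ibid., Theorem 13]. We ask whether one can have until in the queries and disjunction in the ontology at the same time.

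**Example 1.** A device always draws power from the mains or a battery, so $\mathcal O=\{M\lor B\}$. It failed after the runs $\{M(1),B(3)\}$ and $\{M(2),B(5)\}$ but not after $\{B(1),M(2)\}$. Under $\mathcal O$, this is explained by the query $\Diamond(M\land\bigcirc B)$, which describes a switch to the battery. The moment of the switch varies from model to model. (This entailment adapts an observation in [Fortin et al., 2023, Section 6].) ⊣

Thus, a query may choose its witnesses separately in each of exponentially or infinitely many models. Table 1 shows what this freedom costs. An ontology is *atemporal* if it has no temporal operators, and such an ontology is *$\bot$-free* if it is consistent with every data instance.

| ontology | queries | complexity of QBE | positive / negative examples needed for hardness |
|---|---|---|---|
| any fixed $\bot$-free atemporal one not equivalent to Horn | $\mathcal Q[\mathsf U_s]$ | NExpTime-complete | 3 / 1 |
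| some fixed Prior one | $\mathcal Q[\mathsf U]$ | undecidable | 2 / 1 |
| LTL, part of the input | $\mathcal Q[\Diamond]$, path $\Diamond$-queries | NExpTime-complete | 2 / 1 |

*Table 1: Results of this paper.*

The first row completes a dichotomy. Among $\bot$-free atemporal ontologies, the polynomial bound for simple queries holds exactly for those equivalent to Horn ones. No complexity-theoretic assumption is involved, since $\mathrm P\ne\mathrm{NExpTime}$. In the proof, the witnesses chosen in different models of one data instance spell out a colouring of an exponentially large graph.

The second row concerns the most expressive class of Fortin et al., for which they give no upper bound beyond Horn ontologies. It shows that there is none, even for data complexity, and that the smallest separating queries have no computable size bound. The proof exploits the fact that each strict until consumes a time step, so atoms missing early in a counter-model can only be used near the root of a query.

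The third row replaces the 2ExpTime and 2ExpSpace upper bounds for branching and path $\Diamond$-queries in [Fortin et al., 2023, Theorem 14] by a tight bound. That theorem is not used below.

## 2 Further Related Work

Later work on temporal separation studies the space of separating $\bigcirc\Diamond$-queries without ontologies [Jung et al., 2024; Ryzhikov et al., 2026]. Learning LTL-formulas under a size bound is a different problem [Fijalkow and Lagarde, 2021; Bordais et al., 2024]; we impose no such bound. The closest earlier lower bound is NExpTime-hardness for path $\mathsf U$-queries [Fortin et al., 2023, Theorem 11], where a Horn ontology in the input generates exponentially long words. Undecidability and NExpTime-hard data complexity are known for separability in description logics [Funk et al., 2019; Jung et al., 2022], which have binary relations. The effect of a covering axiom on query answering was analysed by Gerasimova et al. [2022].

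We borrow several ideas. The game in Section 4 is a version of the simulation criterion of [Fortin et al., 2023, Theorem 6], and that paper also uses a positive example to limit the depth of queries. Lemma 4 is the usual encoding of NExpTime by independent choices [Peterson and Reif, 1979; Babai et al., 1991]. Comparing time points at an unknown distance is a known source of undecidability in parametric LTL [Alur et al., 2001]. The lower bound in Section 6 scales up reductions to common subsequence problems [Maier, 1978; Jiang and Li, 1995].

## 3 Preliminaries

We use the definitions of Fortin et al. [2023]. An *interpretation* $\mathcal I$ is an infinite word $\mathcal I(0)\mathcal I(1)\dots$ of sets of atoms. The semantics is *strict*: $\varphi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j>i$ and $\varphi$ holds throughout the open interval $(i,j)$. We set $\bigcirc\varphi=\bot\,\mathsf U\,\varphi$, $\Diamond\varphi=\top\,\mathsf U\,\varphi$ and $\Box\varphi=\neg\Diamond\neg\varphi$. A *Prior* formula has no temporal operators other than $\Box$ and $\Diamond$.

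An *ontology* $\mathcal O$ is a finite set of LTL-formulas. A *data instance* $\mathcal D$ is a finite set of facts $A(i)$, with $i\in\mathbb N$ in unary. A *model* of $\mathcal O,\mathcal D$ satisfies $\mathcal O$ at all points and has $A\in\mathcal I(i)$ whenever $A(i)\in\mathcal D$.

The *queries* in $\mathcal Q[\mathsf U]$ are built from atoms, $\top$ and $\bot$ by $\land$ and $\mathsf U$. In $\mathcal Q[\mathsf U_s]$, each left argument $\lambda$ of $\mathsf U$ is $\bot$ or a conjunction of atoms; we treat $\lambda$ as a set. In $\mathcal Q[\Diamond]$, each left argument is $\top$. Its subclass $\mathcal Q_p[\Diamond]$ consists of the *path* queries $\rho_0\land\Diamond(\rho_1\land\dots\land\Diamond\rho_l)$, where the $\rho_i$ are conjunctions of atoms. All queries are *monotone*: if $\mathcal I(i+l)\subseteq\mathcal J(j+l)$ for all $l\ge0$, then any query true at $i$ in $\mathcal I$ is true at $j$ in $\mathcal J$.

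Let $E=(E^+,E^-)$ with $E^+\neq\emptyset$. A query *separates* $E$ under $\mathcal O$ if it is true at $0$ in all models of $\mathcal O,\mathcal D$, for each $\mathcal D\in E^+$, and false at $0$ in some model of $\mathcal O,\mathcal D$, for each $\mathcal D\in E^-$. For a fixed $\mathcal O$, we denote by $\mathsf{QBE}(\mathcal O,\mathcal Q)$ the problem of deciding whether a query in $\mathcal Q$ separates a given $E$. The examples may use atoms that do not occur in $\mathcal O$.

## 4 QBE with Atemporal Ontologies

**Theorem 2.** *Let $\mathcal O$ be a $\bot$-free atemporal ontology.*

*(i) If $\mathcal O$ is equivalent to a set of Horn clauses, then $\mathsf{QBE}(\mathcal O,\mathcal Q[\mathsf U_s])$ is in* PSpace, *and in* P *for boundedly many positive examples.*

*(ii) Otherwise, it is* NExpTime-*complete, even for three positive examples and one negative example.*

Part (i) is due to Fortin et al. [2023, Theorem 12]. The upper bound in (ii) is proved in Appendix A. The rest of this section proves the lower bound.

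Let $\sigma$ be the set of atoms in $\mathcal O$. A *type* is a subset of $\sigma$ satisfying $\mathcal O$. As $\mathcal O$ is $\bot$-free, $\sigma$ is a type. As $\mathcal O$ is not equivalent to a set of Horn clauses, the types are not closed under intersection [McKinsey, 1943]. Let $X$ be maximal among the intersections of two types that are not types, and let $Y_1,\dots,Y_k$ be the minimal types containing $X$. Then $k\ge2$, for otherwise $X=Y_1$. For $u\ne v$, the set $Y_u\cap Y_v$ is not a type by minimality, so the choice of $X$ gives
$$Y_u\cap Y_v=X.$$
A time point at which the data only records $X$ therefore acts as a variable with *values* $1,\dots,k$. The *bit* of the value $1$ is $0$, and the bit of any other value is $1$. For $\mathcal O=\{A\lor B\}$, we have $X=\emptyset$, $Y_1=\{A\}$ and $Y_2=\{B\}$.

**A game.** Let $\mathcal M$ be a non-empty set of interpretations and $\mathcal J$ an interpretation. Spoiler has a pebble on each member of $\mathcal M$, Duplicator has a pebble on $\mathcal J$, and all pebbles start at $0$. A *$\lambda$-move* takes a pebble from $i$ to some $j>i$ such that $\lambda$ holds on $(i,j)$. A *step*, with $j=i+1$, is always a $\lambda$-move.

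In each round, Spoiler picks $\lambda$ and makes a $\lambda$-move with every pebble of his. Then Duplicator makes a $\lambda$-move. An atom is *common* if it holds at all of Spoiler's pebbles. Duplicator is *caught* if, initially or at the end of a round, some common atom is false at her pebble.

**Lemma 3.** *(i) If a simple query is true at $0$ in all members of $\mathcal M$ and false at $0$ in $\mathcal J$, then Spoiler can catch Duplicator. (ii) Such a query exists if he can catch her in a bounded number of rounds, leaving her finitely many moves in each.*

*Proof.* (i) Take a conjunct that is false at her pebble. If it is an atom, she is caught. Otherwise it has the form $\lambda\,\mathsf U\,\varkappa$. Spoiler moves his pebbles to witnesses for $\varkappa$ and continues with $\varkappa$, which is false after any reply.

(ii) Use induction on the number of remaining rounds. If she is caught, take the atom that catches her. If Spoiler plays $\lambda$ and $\varkappa_1,\dots,\varkappa_l$ are the queries for her replies, take $\lambda\,\mathsf U\,(\varkappa_1\land\dots\land\varkappa_l)$. ∎

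**Colourings.** We reduce from *succinct 3-colourability*. The input is a circuit $\mathcal C$ with $2n$ inputs and gates of fan-in at most two. The question is whether there is $f\colon\{0,1\}^n\to\{1,2,3\}$ with $f(y)\ne f(y')$ whenever $\mathcal C(y,y')=1$. This problem is NExpTime-complete [Papadimitriou and Yannakakis, 1986].

Let $x_1,\dots,x_\nu$ list the input variables $y^p_i$, for $p\in\{1,2\}$ and $i\in[1,n]$, and one variable for each gate. An *assignment* $\alpha$ maps them to $[1,k]$, and $\alpha^p\in\{0,1\}^n$ is the string of bits it gives to $y^p_1,\dots,y^p_n$. A *case* is a triple $(c_1,c_2,\pi)$ of two colours and an assignment $\pi$ to at most three variables such that

- either $c_1\ne c_2$ and $\pi$ gives different bits to $y^1_i$ and $y^2_i$, for some $i$;
- or $c_1=c_2$ and the bits given by $\pi$ violate some gate or make the output gate $0$.

**Lemma 4.** *$\mathcal C$ is 3-colourable iff one can select a case $\tau(\alpha)=(c_1(\alpha),c_2(\alpha),\pi(\alpha))$ for every $\alpha$ so that (a) $\pi(\alpha)\subseteq\alpha$ and (b) $c_p(\alpha)$ only depends on $\alpha^p$, for $p=1,2$.*

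*Proof.* Given a colouring $f$, put $c_p(\alpha)=f(\alpha^p)$. If the two colours differ, then $\alpha^1\ne\alpha^2$. If they coincide, then $\mathcal C(\alpha^1,\alpha^2)=0$. Either way, a suitable $\pi(\alpha)$ exists. Conversely, let $c_p(\alpha)=f_p(\alpha^p)$. The assignments with $\alpha^1=\alpha^2$ show that $f_1=f_2$. Those describing correct evaluations of $\mathcal C$ with output $1$ show that $f_1$ is a colouring. ∎

**States and rounds.** The *digits* are the pairs $(i,v)\in[1,n]\times[1,k]$ in lexicographic order, followed by $\infty=(n+1,1)$. A *state* is a triple $(\tau,d_1,d_2)$ of a case $\tau=(c_1,c_2,\pi)$ and two digits. It *asserts* the equations $x=v$ given by $\pi$ and, if $d_p=(i,v)\ne\infty$, the equation $y^p_i=v$. Order the cases arbitrarily and the states lexicographically, and identify the states with $0,\dots,m-1$. Put
$$T_0=4n+2,\qquad a_j=T_0+jm\quad(1\le j\le\nu),\qquad T=a_\nu+1.$$
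For $b=(p-1)n+i$, we call $2b$ the *choice round* and $2b+1$ the *answer round* for $(p,i)$.

The intended play is as follows. In round $1$, Spoiler selects a case for each $\alpha$. Duplicator then spells out two strings of $n$ bits, one bit per choice round. In the answer rounds, the pebble for $\alpha$ stores in $d_p$ a place where $\alpha^p$ differs from her $p$th string. Round $T_0$ tests that the pebbles with $d_p=\infty$ agree on $c_p$. The remaining rounds test the asserted equations.

A state $s$ is *open* in round $t$ if either $t=1$ and $s<m-1$, or $t$ is the answer round for $(p,i)$ and the digit $d_p$ of $s$ has the form $(i,v)$. For each $t\in[1,T]$, take a fresh atom $L_t$ and a set $\Omega_t$ of fresh atoms, the *signals* of round $t$. Each signal *admits* certain states:

- every $\Omega_t$ contains $S_t$, which admits all states;
- if $t$ is the answer round for $(p,i)$, then $\Omega_t$ also contains $R_t^0$ and $R_t^1$, where $R_t^\beta$ admits a state unless $d_p=(i,v)$ for some $v$ with bit $\beta$;
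- $\Omega_{T_0}$ also contains $K_p^c$, for $p=1,2$ and $c=1,2,3$, which admits the states with $d_p\ne\infty$ or $c_p=c$.

**Positive examples.** In the following, $t$ ranges over $[1,T]$.

- The *clock* has $\sigma\cup\Omega_t$ at $t$.
- The *guard* has $Y_1\cup\{L_t\}$ at $3t-2$, $Y_2\cup\{L_t\}$ at $3t-1$, and $\sigma\cup\Omega_t$ at $3t$.
- The *main example* has $X$ at $a_1,\dots,a_\nu$ and $\sigma$ at the other points of $[1,T+m]$. In addition, it has $L_t$ at $t+s$ if $s$ is open in round $t$, and it has a signal of round $t$ at $t+s$ if that signal admits $s$.

A pebble standing at $t+e$ after round $t$ has *offset* $e$. On the main example, we read the offset as a state. The $L_t$-facts allow a move from state $s$ to state $s'\ge s$ in round $t$ iff all states in $[s,s')$ are open in that round.

**The negative example.** Define sets of *home* offsets by
$$H_0=H_1=\{0\},\qquad H_{2b}=\{2b-2,2b\},\qquad H_{2b+1}=\{2b-1,2b\}\qquad(1\le b\le2n),$$
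$H_t=\{4n-1,4n\}$ for $T_0\le t<T$, and $H_T=\emptyset$. In round $2b$, Duplicator *chooses bit $0$* by moving to offset $2b-2$, and *bit $1$* by moving to offset $2b$.

Put $\Lambda=2T$ and $w_t=(T+1-t)(k+1)\Lambda$, for $0\le t\le T$. A *check* of round $t$ consists of a set $\Theta$ of atoms and a time point, its *site*. It is *passed* if some atom in $\Theta$ is common after Spoiler's moves in round $t$. The checks are as follows.

| round $t$ | set $\Theta$ | site |
|---|---|---|
| $2b+1$ | $\{R^0_t\}$ | $t+2b-2$ |
| $2b+1$ | $\{R^1_t\}$ | $w_t-\Lambda$ |
| $T_0$ | $\{K^1_p,K^2_p,K^3_p\}$, for $p=1,2$ | $w_t-p\Lambda$ |
| $a_j-s$ | $\sigma\setminus Y_u$, for each $u$ such that state $s$ asserts $x_j=v$ with $v\ne u$ | $w_t-u\Lambda$ |

Each $t\in(T_0,T)$ equals $a_j-s$ for exactly one pair $(j,s)$. The checks in the last row are *value checks*. The sites in the first row are *near*, and the others are *far*. Far sites are distinct multiples of $\Lambda$, and those of round $t$ lie in $(w_{t+1},w_t)$.

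The instance $\mathcal D^-$ has all of $\sigma$, all $L_t$ and all signals at every point of $[0,w_0+T]$, with three kinds of exceptions:

1. $L_t$ is missing at $w_t$ and, if $t=2b+1$ is an answer round, at $t+2b-1$;
2. $S_t$ is missing on $[t+\min H_{t-1},\,w_t]$, except at the points $t+e$ with $e\in H_t$ and at the sites of the checks of round $t$;
3. the set $\Theta$ of each check is missing at its site.

All four instances are computable in polynomial time. Let $\mathcal M$ be the set of all models of $\mathcal O$ and a positive example.

**Lemma 5.** *If $\mathcal C$ is 3-colourable, then a simple query separates the examples.*

*Proof.* Let $\mathcal J$ be $\mathcal D^-$ followed by $\sigma^\omega$, which is a model of $\mathcal O$. Take $\tau(\alpha)$ from Lemma 4. In round $t$, Spoiler plays $\lambda=\{L_t\}$. He advances by one point on the models of the clock and by three on those of the guard.

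For a model $\mathcal I$ of the main example, he fixes $\alpha$ with $Y_{\alpha(x_j)}\subseteq\mathcal I(a_j)$ for all $j$. In round $1$, he moves its pebble to the state $(\tau(\alpha),(1,1),(1,1))$. In the answer round for $(p,i)$, let $\beta$ be the bit just chosen and $v=\alpha(y^p_i)$. If $d_p=(i,1)$, he changes $d_p$ to $(i+1,1)$ when $v$ has bit $\beta$, and to $(i,v)$ otherwise. All other moves are steps. These moves only pass through open states, and every equation asserted by the current state is true under $\alpha$.

Suppose Duplicator is at home after round $t-1$. She cannot pass $w_t$, and $S_t$ is common. So she is caught unless she moves to a home offset or to the site of a check of round $t$. Every check whose site she can reach is passed:

- After choosing bit $\beta$, she can only reach the site of $\{R^\beta_t\}$. Indeed, exception 1 blocks the far site if $\beta=0$, and the near site is behind her if $\beta=1$. The signal $R_t^\beta$ is common by construction.
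- In round $T_0$, all pebbles with $d_p=\infty$ have the same $\alpha^p$, and so the same $c_p$.
- Let $t=a_j-s$, where $s$ asserts $x_j=v$ and $v\neq u$. The pebbles in state $s$ stand at $a_j$, where $Y_v$ holds. All other pebbles stand at points where $\sigma$ holds. So the atoms in $Y_v\setminus Y_u\ne\emptyset$ are common.

Thus, she is caught as soon as she leaves home. As $H_T=\emptyset$, this happens by round $T$, and Lemma 3 (ii) applies. ∎

**Lemma 6.** *If $\mathcal C$ is not 3-colourable, then no simple query separates the examples.*

*Proof.* Let $\mathcal J$ be any model of $\mathcal O,\mathcal D^-$. By Lemma 3 (i), it suffices to show that Duplicator can avoid being caught.

The clock has a model with the tail $Y^\omega$ after $T$, for each type $Y$. In rounds $t>T$, common atoms therefore belong to all types and hold everywhere in $\mathcal J$. So only the first $T$ rounds matter. In particular, Duplicator is safe once she reaches $w_0$, from where she just makes steps. If Spoiler ever plays $\lambda\subseteq X$, she goes to $w_0$ at once. From now on, we assume that he has not done so.

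Call round $t$ *regular* if $L_t\in\lambda\subseteq X\cup\{L_t\}$. We claim:

$(*)$ *If an atom outside $\sigma$ is common in round $t$, then it belongs to $\Omega_t$ and rounds $1,\dots,t$ are regular.*

Consider the models of the clock and the guard that only add $\sigma$ at $0$ and after the data. The atom must belong to some $\Omega_{t'}$, with the two pebbles at $t'$ and $3t'$. The clock gives $t'\ge t$. No atom outside $X$ holds at three consecutive points of $[1,3T]$ in the guard, so each move there has length at most three. Hence $t'=t$ and each move has length exactly three. As $Y_1\cap Y_2=X$, all rounds are regular. This proves $(*)$.

While the rounds are regular, Duplicator stays at home and chooses bits as explained below. As soon as a check of the current round fails and she can reach its site, she moves there. By $(*)$, she is caught neither at home nor at that site. She continues as follows.

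- If an irregular round occurs while she is at home, she makes steps from then on. Only atoms in $\sigma$ can be common, and they hold at her pebble since its position is at most $T+4n<\Lambda$.
- From the near site of round $2b+1$, she makes steps. In any later round $t$, her offset $2b-2$ is below $\min H_{t-1}$, so $\sigma\cup\Omega_t$ holds at her pebble.
- From a far site of round $t$, she moves to $w_0$ if round $t+1$ is regular. This is possible because $L_{t+1}$ is not missing beyond $w_{t+1}$. Otherwise she makes steps. Then only atoms in $\sigma$ can be common, and she meets no further multiple of $\Lambda$ by round $T$.

It remains to choose the bits so that, if rounds $1,\dots,T-1$ are regular, some reachable check fails. Let $\mathcal I_\alpha$ be the model of the main example that only adds $Y_{\alpha(x_j)}$ at each $a_j$, and $\sigma$ at $0$ and after the data. In regular rounds, its pebble can only leave open states.

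Consider a state that is open in the answer round for $(p,i)$. Its successor has the same case and, if $p=2$, the same $d_1$. The digit $d_p$ of the successor is of the form $(i,v)$ or $(i+1,1)$. This has two consequences. The case $\tau(\alpha)$ reached on $\mathcal I_\alpha$ in round $1$ never changes. And a pebble whose final digit $d_p$ is $(i,v)\neq\infty$ already had this digit at the end of the answer round for $(p,i)$.

By Lemma 4, the selection $\tau$ violates (a) or (b). If it violates (b), Duplicator fixes $p$, $\alpha_0$ and $\alpha_1$ with $\alpha_0^p=\alpha_1^p$ and $c_p(\alpha_0)\ne c_p(\alpha_1)$. In the choice round for $(p,i)$, she chooses the $i$th bit of $\alpha_0^p$. Her other choices are arbitrary.

Suppose that all reachable checks are passed. These include all checks from round $T_0$ on, and the check $\{R_t^\beta\}$ following each choice of a bit $\beta$. If the final state $s$ on $\mathcal I_\alpha$ asserted $x_j=v$ with $\alpha(x_j)=u\ne v$, then the value check $\sigma\setminus Y_u$ of round $a_j-s$ would fail. So every $\alpha$ satisfies the equations asserted by its final state. In particular, (a) holds, and so (b) is violated.

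If the final digit $d_p$ for $\alpha_0$ or $\alpha_1$ were $(i,v)\ne\infty$, then the bit $\beta$ of $v$ would be the bit she chose for $(p,i)$, and the check $\{R^\beta_t\}$ would have failed. So both pebbles have $d_p=\infty$. Their colours $c_p$ differ, and the check $\{K_p^1,K_p^2,K_p^3\}$ fails, which is a contradiction. ∎

Lemmas 5 and 6 give the lower bound in Theorem 2.

## 5 QBE with Prior Ontologies

**Theorem 7.** *There are a Prior ontology $\mathcal O$ and data instances $\mathcal D_1,\mathcal D_2$ for which the following problem is r.e.-complete: given a data instance $\mathcal D^-$ over the atoms of $\mathcal O$, decide whether a $\mathcal Q[\mathsf U]$-query separates $(\{\mathcal D_1,\mathcal D_2\},\{\mathcal D^-\})$ under $\mathcal O$. Hence no computable function of $|\mathcal D^-|$ bounds the size of the smallest separating query.*

Whether a given query separates is decidable by LTL reasoning, so only hardness needs a proof. The number of positive examples is optimal. With a single one, $\mathcal D$, it suffices to test the query $\bigwedge_{A(i)\in\mathcal D}\bigcirc^iA$, which under $\mathcal O$ entails every query that follows from $\mathcal D$.

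**Queries refuted by an interpretation.** We write $\chi\rhd\chi'$ for the reflexive until: it holds at $e$ if $\chi'$ holds at some $e'\ge e$ and $\chi$ holds on $[e,e')$. This operator is monotone in both arguments. It is not available in queries, but
$$\bigcirc^{j+1}\varkappa\rhd\bigcirc^{j+1}\varkappa'\ \equiv\ \bigcirc^j(\varkappa\,\mathsf U\,\varkappa').\tag{1}$$
Given an interpretation $\mathcal J$, let $N_j$ be the set of formulas equivalent to $\bigcirc^j\varkappa$ for some query $\varkappa$ that is false at $j$ in $\mathcal J$.

**Lemma 8.** *(i) $N_{j+1}\subseteq N_j$, and $\chi,\chi'\in N_{j+1}$ implies $\chi\rhd\chi'\in N_j$.*

*(ii) Every formula in $N_j$ entails either $\bigcirc^jA$, for some atom $A\notin\mathcal J(j)$, or $\chi\rhd\chi'$, for some $\chi,\chi'\in N_{j+1}$.*

*Proof.* (i) If $\varkappa$ and $\varkappa'$ are false at $j+1$, then $\bigcirc\varkappa$ and $\varkappa\,\mathsf U\,\varkappa'$ are false at $j$. Now use (1).

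(ii) Take a conjunct that is false at $j$. The cases of an atom and $\bot$ are clear. If the conjunct is $\varkappa\,\mathsf U\,\varkappa'$, put $\varkappa''=\varkappa\land(\varkappa\,\mathsf U\,\varkappa')$. Both $\varkappa''$ and $\varkappa'$ are false at $j+1$, and $\varkappa\,\mathsf U\,\varkappa'\equiv\varkappa''\,\mathsf U\,\varkappa'$. Again use (1). ∎

**Clashes.** Let $\Gamma$ be a finite set of atoms and $\Pi\subseteq\Gamma\times\Gamma$. A *clash* in an interpretation is a pair $(A,B)\in\Pi$ together with a number $\delta\ge2$ such that $A$ holds at two points at distance $\delta$, and $B$ also holds at two points at distance $\delta$. The next lemma is proved in Appendix B.

**Lemma 9.** *There are $\Gamma$, $\Pi$ and a Prior formula $\varphi$ over $\Gamma$ entailing $\Diamond\Box\bigwedge_{A\in\Gamma}\neg A$ such that the following problem is r.e.-hard: given a data instance $\mathcal D$ over $\Gamma$, decide whether it has a clash-free model in which $\varphi$ is true at $0$.*

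**The reduction.** Put $r=2|\Gamma|+4$. Take fresh atoms $C,D,G,H,Z,P,S,S'$ and let $\Sigma=\Gamma\cup\{C,D,G,H,Z\}$. The ontology $\mathcal O$ has three axioms:
$$S\to\varphi,$$
$$S'\to\Box(C\land D\land G\land H)\land\neg\Diamond(\neg Z\land\Diamond\neg Z),$$
$$P\to(\Box Z\land\Diamond^3G)\lor\psi.$$
Here $\psi$ is the conjunction of
$$\neg\Diamond(\neg Z\land\Diamond(\neg Z\land\Diamond\neg Z)),\qquad\Box(\Diamond H\to C),$$
$$\Diamond^3\Big(H\land D\land\Box D\land\bigvee_{(A,B)\in\Pi}\Diamond\big(G\land\Diamond^{r-4}A\land\Diamond^{r-4}B\big)\Big).$$
The positive examples are
$$\mathcal D_1=\{H(3),D(3),C(4),G(6)\},\qquad\mathcal D_2=\{P(0)\}.$$
Given $\mathcal D$ over $\Gamma$, the negative example $\mathcal D^-$ consists of

- all $A(i)$ with $A\in\Sigma$ and $i\le3$, except $C(2)$, $D(2)$, $G(3)$ and $H(3)$;
- $S'(3)$, $S(r)$ and all $A(i+r)$ with $A(i)\in\mathcal D$.

The four omitted facts correspond to the formulas
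$$c=\bigcirc^2C,\qquad d=\bigcirc^2D,\qquad g=\bigcirc^3G,\qquad h=\bigcirc^3H.$$
Let $\mathcal I_1$ be the interpretation containing just the facts in $\mathcal D_1$. It is a model of $\mathcal O$ in which $h,d,c,g$ hold exactly at $0,1,2,3$, respectively.

The positive examples will force a separator to have essentially the shape
$$\theta=((F\rhd h)\rhd d)\rhd(c\rhd(F\rhd g)).$$
Here $F$ detects an atom that is present in a positive model and missing in the counter-model. In the models of $\psi$, the formula $\theta$ tolerates failures of $F$ before $h$ or after $h$, but not both. Two such failures mean that one pattern fits into the counter-model at two different shifts, which is a clash. Theorem 7 follows from Lemma 9 and the next two lemmas.

**Lemma 10.** *If $\mathcal D$ has a clash-free model $\mathcal K$ with $\varphi$ true at $0$, then the examples are separable.*

*Proof.* We may assume that $\mathcal K$ only uses atoms in $\Gamma$. Choose $\ell\ge r$ such that $\mathcal K$ is empty after $\ell-r$. Let $\mathcal J$ consist of $\mathcal D^-$, of $\mathcal K$ shifted by $r$, of $C,D,G,H$ at all points $\ge4$, and of $Z$ at all points except $\ell+1$. This is a model of $\mathcal O,\mathcal D^-$. For this $\mathcal J$, we have $c,d\in N_2$, $g,h\in N_3$ and $z:=\bigcirc^{\ell+1}Z\in N_{\ell+1}$.

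Write $[\chi_1,\dots,\chi_s]$ for $\chi_1\rhd(\chi_2\rhd\cdots(\chi_s\rhd z))$, the empty list giving $z$. This formula holds at $e$ if $z$ does. It also holds at $e$ if some $\chi_i$ holds at $e$ and $z$ holds at $e+1$.

For $j\in[r,\ell]$, list the formulas $\bigcirc^jA$ with $A\in\Gamma\setminus\mathcal J(j)$ and, if $j=\ell$, also the formulas $\bigcirc^\ell\Diamond A$ with $A\in\Gamma$. Let $F_j$ be the bracket of this list. The list has at most $2|\Gamma|$ members, all in $N_j$, so $F_j\in N_{j-2|\Gamma|}$ by Lemma 8 (i). Downward induction on $j$ gives $[F_j,\dots,F_\ell]\in N_{j-2|\Gamma|-1}$. Thus $F:=[F_r,\dots,F_\ell]$ is in $N_3$, and in any interpretation $\mathcal I$ we have:

$(\dagger)$ *$F$ holds at $e$ if $z$ holds at $e$. It also holds at $e$ if $z$ holds at $e+1$ and $A\in\mathcal I(e+j)\setminus\mathcal J(j)$ for some $A\in\Gamma$ and $j\ge r$.*

With this $F$, Lemma 8 (i) gives $\theta\in N_0$. So $\theta$ is equivalent to a query that is false at $0$ in $\mathcal J$. It is true at $0$ in $\mathcal I_1$, and by monotonicity in all models of $\mathcal D_1$.

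Now let $\mathcal I$ be a model of $\mathcal O,\mathcal D_2$. If $\Box Z\land\Diamond^3G$ holds at $0$, then so do $F\rhd g$ and $\theta$. Otherwise $\psi$ holds at $0$. Then $z$ fails at no more than two points, and there are $(A,B)\in\Pi$ and $0\le a<b$ such that

- $c$ holds on $[0,a]$, $h$ at $a$, $d$ at all points $>a$, and $g$ at $b$;
- each of $A$ and $B$ holds at some point $\ge b+r-1$.

If $F$ holds on $[0,a)$, then $(F\rhd h)\rhd d$ holds everywhere. If $F$ holds on $(a,b)$, then $c\rhd(F\rhd g)$ holds at $0$. In both cases, $\theta$ holds at $0$.

Suppose instead that $F$ fails at $e$ and $e'$ with $e<a<e'<b$. By $(\dagger)$, $z$ fails at $e$ and $e'$, and so holds at $e+1$ and $e'+1$. Let $A$ hold at $i\ge b+r-1$. Then $i-e>i-e'\ge r$, and $(\dagger)$ yields $A\in\mathcal J(i-e)\cap\mathcal J(i-e')$. The same argument applies to $B$. This is a clash in $\mathcal K$ with $\delta=e'-e\ge2$, contrary to our assumption. ∎

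**Lemma 11.** *If the examples are separable, then $\mathcal D$ has a clash-free model with $\varphi$ true at $0$.*

*Proof.* Let $\varkappa$ be a separator and $\mathcal J$ a model of $\mathcal O,\mathcal D^-$ refuting it. The suffix of $\mathcal J$ starting at $r$ is a model of $\mathcal D$ that satisfies $\varphi$. Suppose it has a clash, that is,
$$A\in\mathcal J(i_A)\cap\mathcal J(i_A+\delta),\qquad B\in\mathcal J(i_B)\cap\mathcal J(i_B+\delta),$$
where $(A,B)\in\Pi$, $\delta\ge2$ and $i_A,i_B\ge r$. Choose $j_Z\ge4$ such that $Z$ holds in $\mathcal J$ at all points other than $j_Z$. We use $\mathcal I_1$ and two models of $\mathcal O,\mathcal D_2$:

- $\mathcal I_2$ has $P$ at $0$, $G$ at $3$, and $Z$ everywhere;
- $\mathcal I_3$ has $P$ at $0$, $C$ on $[1,3]$, $H$ at $4$, $D$ from $4$ on, $G$ at $\delta+4$, $A$ at $i_A+\delta$, $B$ at $i_B+\delta$, and $Z$ everywhere except at $j_Z$ and $j_Z+\delta$.

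By monotonicity, every formula in $N_4$ is false at $e$ in $\mathcal I$ if $\mathcal I(e+j)\subseteq\mathcal J(j)$ for all $j\ge4$. So the formulas in $N_4$ are false everywhere in $\mathcal I_1$, and false at $0$ and $\delta$ in $\mathcal I_3$.

Starting from $\varkappa\in N_0$, apply Lemma 8 (ii) for $j=0,1,2,3$. The atomic alternative is impossible for $j=0$, since $\mathcal I_1(0)=\emptyset$. For $j\ge1$, a formula $\bigcirc^jA'$ with $A'\notin\Sigma$ is false throughout our three models, so we may replace it by $\bot\rhd\bot$. We obtain a formula
$$(\chi_1\rhd\chi_2)\rhd(\chi_3\rhd\chi_4)\tag{2}$$
that is true at $0$ in $\mathcal I_1$, $\mathcal I_2$ and $\mathcal I_3$. Each $\chi_i$ is $c$, or $d$, or a *compound* $\eta\rhd\eta'$ with $\eta,\eta'\in\{g,h\}\cup N_4$.

In $\mathcal I_1$, a compound holds exactly where $\eta'$ does, since $g$ and $h$ hold at non-adjacent points. So each $\chi_i$ holds at no more than one point of $\mathcal I_1$. Moreover, only $d$ can hold at $1$, and only $c$ at $2$.

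The formula $\chi_4$ holds somewhere in $\mathcal I_2$, so it is a compound with $\eta'\ne h$. It also holds somewhere in $\mathcal I_1$, so $\chi_4=\eta\rhd g$, which holds there only at $3$. As (2) is true in $\mathcal I_1$, there is $e\le3$ such that $\chi_1\rhd\chi_2$ holds on $[0,e)$ and $\chi_3$ on $[e,3)$. The first interval has at most two points and the second at most one. Hence $e=2$, and $\chi_1,\chi_2,\chi_3$ hold at $0,1,2$, respectively. Therefore (2) is
$$(\chi_1\rhd d)\rhd(c\rhd(\eta\rhd g)),$$
with $\chi_1$ a compound.

Finally, consider $\mathcal I_3$. At $0$ and $\delta$, the formulas $g$, $h$ and all members of $N_4$ are false, and so are all compounds. As $d$ is false at $0$, so is $\chi_1\rhd d$. Thus $c\rhd(\eta\rhd g)$ holds at $0$. Since $g$ only holds at $\delta+1$, one of $c$ and $\eta$ must hold at $\delta$. Neither does, which is a contradiction. ∎

## 6 QBE with LTL-Ontologies

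**Theorem 12.** *For $\mathcal Q_p[\Diamond]$ and for $\mathcal Q[\Diamond]$, separability under an LTL-ontology given in the input is* NExpTime-*complete. Hardness holds for two positive examples and one negative example.*

*Proof.* Every $\mathcal Q[\Diamond]$-query is equivalent to a conjunction of path queries [Fortin et al., 2023, proof of Theorem 4]. So $E$ is $\mathcal Q[\Diamond]$-separable iff each $(E^+,\{\mathcal D\})$ with $\mathcal D\in E^-$ is $\mathcal Q_p[\Diamond]$-separable. It thus suffices to consider path queries, which we write as words $\rho_0\dots\rho_l$.

*Upper bound.* The models of each $\mathcal O,\mathcal D$ are accepted by a Büchi automaton with at most $s$ states, where $s$ is exponential in the input [Vardi and Wolper, 1994]. Let $\rho_0\dots\rho_l$ be a separator with $l>s$. For each $\mathcal D\in E^-$, take a model refuting it. If this model satisfies $\rho_0\dots\rho_s$, then some $\rho_i$ with $i>s$ holds in it only finitely often. Take an accepting run and replace its initial part, up to and including the last occurrence of $\rho_i$, by a shortest path. This gives a model in which $\rho_i$ holds at no point $\ge s$.

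Now keep $\rho_0\dots\rho_s$ and the at most $|E^-|$ chosen $\rho_i$, and delete the other letters. The result is a separator of exponential size. It can be guessed and then verified in exponential time, because greedy matching of a path query is done by a deterministic automaton with linearly many states.

*Lower bound.* Take a succinctly represented graph on $[1,m]$ with at least one edge, and let $\Sigma=\{A_1,A_2,A_3\}$. Consider the following words, placed from point $1$ on and empty elsewhere:

1. $\Sigma^m$;
2. for each edge $\{i,j\}$ with $i\le j$ and each $A\in\Sigma$, the word $\Sigma^{m+1}$ with $A$ removed at $i$ and $j+1$;
3. $(\emptyset\,\Sigma)^{m-1}$.

Using binary counters, a polynomial-size ontology can make every model of $\{P_e(0)\}$ contain a word of kind $e$, for $e=1,2,3$. For $e=2$, it guesses $i$, $j$ and $A$ in atoms with constant truth values and checks the edge by evaluating the circuit. We use disjoint auxiliary atoms for the three kinds, so that each word is the $\Sigma$-part of a model with only its own auxiliary atoms. The first two instances are positive and the third is negative.

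A separator can only use atoms in $\Sigma$. After dropping trailing empty letters, it has $\rho_0=\emptyset$ and $l\le m$, by the first word. Such a query fails in the third word iff $l=m$ and $\rho_1,\dots,\rho_m$ are all non-empty. In that case, a match in a word of the second kind skips exactly one of the points $1,\dots,m+1$. If $A\notin\rho_i$, it can skip $j+1$. If $A\notin\rho_j$, it can skip $i$. If $A\in\rho_i\cap\rho_j$, then $\rho_i$ must go to $i+1$, and so $\rho_j$ to $j+1$, which is impossible. Thus a separator exists iff the vertices can be given non-empty sets of colours that are disjoint along edges, that is, iff the graph is 3-colourable. ∎

## 7 Conclusions

The bounds of Fortin et al. for until-queries depend on the ontology being Horn. One covering axiom takes simple queries with boundedly many examples from P to NExpTime, and one fixed Prior ontology makes QBE for unrestricted until-queries undecidable.

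Our proof of Theorem 2 uses a type containing all atoms of the ontology, three positive examples and an unbounded data signature. We do not know whether these assumptions can be weakened. We also leave open the complexity of QBE for $\mathcal Q[\mathsf U]$ under atemporal ontologies.

# Appendix: Proofs

## A Proofs for Section 4

**Upper bound in Theorem 2 (ii).** Let $N$ be the largest timestamp in $E$, and $Y_0$ the intersection of all types. We first show that disjunction plays no role after $N$.

*Claim.* Let $u=u_0\dots u_N$ be a word and $\varkappa$ a simple query. If, for each type $Y$, the query $\varkappa$ holds at some point $i_Y$ in $uY^\omega$, then it holds at $i=\min_Yi_Y$ in $uY_0^\omega$.

We use induction on $\varkappa$. Constants and conjunctions are clear. For an atom, either $i\le N$ and it belongs to $u_i$, or it belongs to every type. For $\lambda\,\mathsf U\,\varkappa'$, take witnesses $j_Y>i_Y$. By the induction hypothesis, $\varkappa'$ holds in $uY_0^\omega$ at $j=\min_Yj_Y>i$. All suffixes starting after $N$ coincide, so $\varkappa'$ also holds at $j'=\min(j,\max(i,N)+1)$. The interval $(i,j')$ lies within $[0,N]$, and within $(i_Y,j_Y)$ for a $Y$ with $i_Y=i$. So $\lambda$ holds on it, and the claim follows.

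Let $W(\mathcal D)$ be the set of words $u_0\dots u_NY_0^\omega$ obtained from $\mathcal D$ by extending, at each point $\le N$, its atoms in $\sigma$ to a type. This set is non-empty and of at most exponential size. Every model of $\mathcal O,\mathcal D$ contains a member of $W(\mathcal D)$ pointwise. By monotonicity and the claim, a simple query is true at $0$ in all models of $\mathcal O,\mathcal D$ iff it is true at $0$ in all members of $W(\mathcal D)$.

Suppose $\varkappa$ separates $E$. Atoms occurring in neither $\mathcal O$ nor $E$ can be replaced by $\bot$. A right argument under $N+1$ nested untils is only evaluated at points $>N$. It is true there because $\varkappa$ holds in some positive word, and so it can be replaced by $\top$.

For each $\mathcal D\in E^-$, take $\mathcal J\in W(\mathcal D)$ refuting $\varkappa$. This word has at most $N+2$ distinct suffixes. Hence the top-level conjunction and each right argument can be cut down to at most $N+2$ conjuncts without changing their truth values in $\mathcal J$. The resulting query is entailed by $\varkappa$, is false in $\mathcal J$, and has exponential size. We guess one such query for each negative example and evaluate it on all the words in exponential time. ∎

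## B Proofs for Section 5

**Proof of Lemma 9.** Fix a deterministic Turing machine with an r.e.-complete language and a one-way infinite tape, off which it never falls. Let $\Xi$ consist of the tape symbols, including the blank $\mathsf b$, the state–symbol pairs and a separator $\sharp$. We may assume that the machine accepts iff a particular pair $\mathsf{acc}\in\Xi$ appears. Let $f\colon\Xi^3\to\Xi$ compute the next content of a cell from its left neighbour, the cell itself and its right neighbour. We set $f(\cdot,\sharp,\cdot)=\sharp$, so a head moving onto $\sharp$ disappears.

Given an input, let $u$ be $\mathsf b\sharp$ followed by the initial configuration, padded with blanks so that $|u|\ge6$. For $\ell\ge|u|$, define a sequence by
$$x_0\dots x_{\ell-1}=u\,\mathsf b^{\ell-|u|},\qquad x_{i+\ell}=f(x_i,x_{i+1},x_{i+2}).\tag{3}$$
Then $x_1x_2\dots$ lists the successive configurations on $\ell-2$ cells, each preceded by $\sharp$. So $\mathsf{acc}$ occurs in (3) for all large $\ell$ if the input is accepted, and for no $\ell$ otherwise.

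The set $\Gamma$ contains

- atoms $X_a$ and $X_a^d$, for $a\in\Xi$ and $d=2,3,4$;
- *colours* $Q_l$, for $l\in\mathbb Z_5$;
- *rulers* $M,M_2,M_3,M_4,M_6$ and a marker $V$;
- atoms $W_{\rho,l}$, for each rule $\rho$ below and $l\in\mathbb Z_5$.

A *rule* $\rho=(\xi,\xi',R)$ is meant to say that $\xi$ at a point implies $\xi'$ at the distance measured by the ruler $R$. Each rule has a non-zero *residue* $\varepsilon\in\mathbb Z_5$. For $a,b,c\in\Xi$ and $d=2,3,4$, the rules are
$$(X_a,\ X^d_a,\ M_d)\ \text{ with }\varepsilon=d,\qquad(X_a^4\land X_b^3\land X_c^2,\ X_{f(a,b,c)},\ M)\ \text{ with }\varepsilon=1.$$
The set $\Pi$ consists of all pairs $(Q_l,M_d)$ with $d\in\{2,3,4,6\}$ and all pairs $(W_{\rho,l},R)$, where $R$ is the ruler of $\rho$. Let $\varphi_0$ be the conjunction of the formulas

- $(Q_l\land\xi)\lor(Q_{l+\varepsilon}\land\neg\xi')\to W_{\rho,l}$, for all rules $\rho=(\xi,\xi',R)$ and all $l$;
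- $\neg(X_a\land X_b)$, for $a\ne b$;
- $V\to\Diamond(M\land Q_0)\land\Box(\Diamond M\to X_{\mathsf b})$;
- $M\lor X_{\mathsf{acc}}\lor\Diamond(M\lor X_{\mathsf{acc}})\to\bigvee_lQ_l$.

We set
$$\varphi=\varphi_0\land\Box\varphi_0\land\Diamond X_{\mathsf{acc}}\land\Diamond\Box\bigwedge_{A\in\Gamma}\neg A.$$
The instance $\mathcal D$ consists of $X_{u_i}(i)$ for $i<|u|$, $V(|u|-1)$, $Q_{i\bmod5}(i)$ for $i\le5$, $M(4)$, and $M_d(0),M_d(d)$ for $d\in\{2,3,4,6\}$.

Suppose the input is accepted. Choose $\ell$ divisible by $5$ and $z\ge\ell$ such that $\mathsf{acc}$ occurs among $x_1,\dots,x_z$. Extend $\mathcal D$ by $M(\ell)$ and, at each $i\le z$, by $X_{x_i}$, $Q_{i\bmod5}$ and the atoms $X^d_{x_{i-d}}$ with $d\le i$. Add the $W_{\rho,l}$ exactly where $\varphi_0$ requires them. Then $\varphi$ holds at $0$.

Each ruler occurs exactly twice: $M_d$ at distance $d$, and $M$ at distance $\ell-4\equiv1\pmod5$. So no clash involves a colour. Suppose $W_{\rho,l}$ holds at $i$ and $i+\delta$, where $\delta\equiv\varepsilon$ is the distance measured by the ruler of $\rho$. Both points are $\le z$ and have colours in $\{l,l+\varepsilon\}$. As $\varepsilon$ and $2\varepsilon$ are non-zero modulo $5$, their colours are $l$ and $l+\varepsilon$, in this order. So $\xi$ holds at $i$ and $\xi'$ fails at $i+\delta$, contrary to the construction and (3). The model is therefore clash-free.

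Conversely, take a clash-free model of $\mathcal D$ with $\varphi$ true at $0$. Let $z$ be the last point where $M$ or $X_{\mathsf{acc}}$ holds. Every point in $[0,z]$ has a colour. For $i\in[6,z]$, no colour at $i$ can hold at $i-2$, $i-3$, $i-4$ or $i-6$. By induction, $Q_{i\bmod5}$ holds at each $i\le z$, and it is the only colour there if $i\ge6$.

The marker $V$ gives a point $\ell\in[|u|,z]$ where $M\land Q_0$ holds, with $X_{\mathsf b}$ on $[|u|,\ell)$. So $M$ occurs at distance $\ell-4\ge2$, and $\ell-4\equiv1\pmod5$. For a rule $\rho=(\xi,\xi',R)$, put $\delta=d$ if $R=M_d$, and $\delta=\ell-4$ if $R=M$. If $\xi$ held at $i$ and $\xi'$ failed at $i+\delta\le z$, then $W_{\rho,\,i\bmod5}$ would hold at both points, which is a clash. So all rules are obeyed on $[0,z]$.

It follows by induction that $X_{x_i}$ holds at each $i\le z$, for the sequence (3) with this $\ell$. Indeed, the first rules copy $x_i,x_{i+1},x_{i+2}$ to the point $i+4$, and the last rule puts $x_{i+\ell}$ at $i+\ell$. Since $X_{\mathsf{acc}}$ holds somewhere in $[0,z]$ and the $X_a$ are pairwise disjoint, $\mathsf{acc}$ occurs in (3). Hence the input is accepted. ∎
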